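# Utilities for Which Message Passing Converges on Every Network

Claude

*Autonomous unpublished manuscript*

We ask which utility functions make the dampened message-passing algorithm of Moallemi and Van Roy converge on every dependency graph. We give a complete answer when each activity consumes at most one unit of each resource and valuations are nondecreasing. If every valuation is a valuated Δ-matroid, the algorithm converges from any initial bids and charges, even with bounded delays, and whether or not supporting prices exist. A single activity with any other valuation can be placed among activities that use at most two resources so that the only equilibrium is unstable, for every sequence of dampening factors in $(0,1)$. For divisible resources and concave Lipschitz utilities with an analogous exchange property, concave messages approach equilibrium at a rate independent of the network. No nondecreasing Lipschitz utility that fails to be concave can be added to this class: each one prevents convergence on some network, from suitable initial messages.

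*Key words:* message-passing algorithms; min-sum algorithm; resource allocation; gross substitutes; valuated Δ-matroids

## 1. Introduction

Moallemi and Van Roy (2011) proposed a decentralized method for resource allocation in which prices are replaced by *messages*. These are incentives that may be nonlinear and may differ between activities. They are computed by a dampened form of the min-sum algorithm. The authors noted that the algorithm converges when the dependency graph has no cycles, and they left the general case open.

Their guarantee restricts the graph and allows any utilities. The theory of prices usually proceeds the other way. With indivisible goods, supporting prices exist in every market whose participants have gross substitutes valuations (Kelso and Crawford, 1982), and no larger class has this property (Gul and Stacchetti, 1999; Yang, 2017). A condition of this kind suits a decentralized system, because each manager can check it without knowing the network. We ask the corresponding question for messages: *which utilities guarantee convergence, however the activities are connected?*

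Existing results for constrained problems mostly assume something about the instance as a whole. Undampened min-sum solves matching and flow problems whose linear relaxation has a unique, integral optimum (Bayati et al., 2008, 2011; Gamarnik et al., 2012). For matching, it fails to converge when the relaxation is loose (Sanghavi, 2007). Park and Shin (2017) unify the positive results. They treat linear objectives and constraints with a simultaneous exchange property, and they also require a unique, integral optimum of the relaxation.

Closest to our method is the work of Bayati et al. (2015). They use nonexpansiveness to prove that a dampened bargaining process converges in every matching market, and they report an extension to a family of matching algorithms that includes min-sum. We borrow this idea. We determine exactly which valuations it applies to, and show that convergence itself fails for all others.

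We make the following contributions.

1. *We characterize the valuations that guarantee convergence under unit consumption.*

   The condition is that demand changes through exchanges of at most two resources. It includes gross substitutes and allows complementarity between pairs. It implies convergence with no assumption on the graph or the relaxation (Theorem 1). Every other nondecreasing valuation destabilizes some network, and neither small nor diminishing dampening factors repair this (Theorem 2).

2. *We compare messages with prices on this class.*

   Any allocation supported by equilibrium messages is supported by prices, and so is optimal. If prices support an allocation with a positive margin, the algorithm finds it in a number of iterations that depends on the network only through that margin (Theorem 3).

3. *We give a convergence guarantee for divisible resources, and show that concavity is necessary for it.*

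   The guarantee covers concave Lipschitz utilities with a two-resource exchange property, starting from concave messages (Theorem 4). One activity with any non-concave, nondecreasing Lipschitz utility can destroy it (Theorem 5).

Section 2 recalls the model. Sections 3 and 4 treat indivisible and divisible resources, and Section 5 applies the results to network rate control. The appendices contain the proofs.

## 2. Problem Formulation

There are finite sets $\mathcal A$ of activities and $\mathcal R$ of resources. Activity $a$ depends on the resources $\mathcal R(a)$. Resource $r$ has capacity $b_r>0$ and serves the activities $\mathcal A(r)$. These relations define the dependency graph. The system manager's problem is

$$\text{maximize } U(x)\triangleq\sum_a u_a(x_{\mathcal R(a)})\quad\text{subject to } x\ge 0,\quad \sum_{a\in\mathcal A(r)}x_{ar}\le b_r\ \ \forall r. \tag{2.1}$$

Each edge carries two messages $V_{a\to r},V_{r\to a}:[0,b_r]\to\mathbb R$ that vanish at zero. Define

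$$(FV)_{a\to r}(z)\triangleq\max\Big\{u_a(x_{\mathcal R(a)})+\sum_{s\ne r}V_{s\to a}(x_{as}) : x_{ar}=z\Big\}, \tag{2.2a}$$

$$(FV)_{r\to a}(z)\triangleq\max\Big\{\sum_{a'\ne a}V_{a'\to r}(x_{a'r}) : \sum_{a'\ne a}x_{a'r}\le b_r-z\Big\}, \tag{2.2b}$$

where each quantity ranges between zero and the capacity of its resource. The operator $H$ applies $F$ and then subtracts from each message its value at zero. A *message-passing equilibrium* is a fixed point of $H$. The algorithm is

$$V^{t+1}=(1-\gamma)V^t+\gamma HV^t, \tag{2.3}$$

where $\gamma$ is the dampening factor.

Given messages, the *activity manager's problem* is to maximize $u_a+\sum_r V_{r\to a}$. The *resource manager's problem* is to maximize $\sum_a V_{a\to r}$ subject to the capacity constraint. An equilibrium *supports* an allocation if that allocation solves all of these problems.

We will use the following result.

**Fact 1** (Baillon and Bruck, 1996; Cominetti et al., 2014). *Let $H$ be a nonexpansive self-map of a convex set of diameter $D$ in a normed space, and let $\gamma\in(0,1)$. The iterates (2.3) satisfy $\|V^t-HV^t\|\le D/\sqrt{\pi\gamma(1-\gamma)t}$.*

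## 3. Indivisible Resources

In this section, capacities are integers and

$$u_a(x_{\mathcal R(a)})=v_a(\{r: x_{ar}\ge 1\})$$

for a nondecreasing set function $v_a$, called a *valuation*. We take $V_{a\to r}(z)=m_{ar}\mathbb I_{\{z\ge1\}}$ with $m_{ar}\ge0$, and we take $V_{r\to a}$ nonincreasing. This form is preserved by (2.3). The only feature of $V_{r\to a}$ that affects later messages is $p_{ar}\triangleq-V_{r\to a}(1)$.

We therefore identify a set of messages with the nonnegative vector of *bids* $m_{ar}$ and *charges* $p_{ar}$. Write $p(S)=\sum_{s\in S}p_s$. An activity with valuation $v$ on resources $K$, facing charges $p$, has the updated bid

$$B_r(p)\triangleq\max_{S\subseteq K\setminus r}\big[v(S\cup r)-p(S)\big]-\max_{S\subseteq K\setminus r}\big[v(S)-p(S)\big]. \tag{3.1}$$

The updated charge $p_{ar}$ is the $b_r$-th largest bid of the other activities at $r$, or zero if there are fewer than $b_r$ of them.

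### 3.1 Short Exchanges

Let $D(p)$ be the collection of bundles $S$ that maximize $v(S)-p(S)$.

**Definition 1. (Short Exchanges)** A valuation has *short exchanges* if $|S\triangle T|\le2$ whenever $D(p)=\{S,T\}$ for some $p\in\mathbb R^K$.

Equivalently, $-v$ is a valuated Δ-matroid in the sense of Cheung et al. (2025). They show that this notion is weaker than simultaneous exchange. The condition also specifies a demand type in the sense of Baldwin and Klemperer (2019). It holds for every valuation on two resources. It holds under gross substitutes, where $S$ and $T$ differ by one addition or one swap. It also allows complementarities involving many resources.

**Example 1. (Teams of Two)** *The resources are workers, each pair of workers has a nonnegative value, and $v(S)$ is the largest total value of disjoint pairs within $S$. Suppose $D(p)=\{S,T\}$ at positive prices. Then $S$ and $T$ are the vertex sets of two matchings. Exchanging an alternating path between the matchings preserves their total surplus, so it produces two demanded bundles. Hence $S\triangle T$ consists of the two ends of that path.*

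By the next lemma, it suffices to check positive prices, as in this example.

**Lemma 1.** *For a nondecreasing valuation, the following are equivalent:*

*(i) it has short exchanges;*

*(ii) the condition of Definition 1 holds at all strictly positive $p$;*

*(iii) $|B_r(p)-B_r(p')|\le\|p-p'\|_\infty$ for all $r,p,p'$.*

### 3.2 Convergence

We allow asynchronous operation. In a run with *bounded delays*, there is an integer $B$ such that every message is updated at least once in any $B$ consecutive steps. An update averages the current value of a message, with weight $1-\gamma$, and the corresponding component of $H$. That component is evaluated on values less than $B$ steps old.

Let $W$ be an upper bound on the initial bids and charges and on all marginal values $v_a(S\cup r)-v_a(S)$.

**Theorem 1.** *Suppose that every valuation has short exchanges and that $\gamma\in(0,1)$. On any dependency graph and from any initial bids and charges, every run with bounded delays converges to a message-passing equilibrium. For the synchronous iteration (2.3),*

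$$\|V^t-HV^t\|_\infty\le \frac{W}{\sqrt{\pi\gamma(1-\gamma)t}}.$$

### 3.3 Divergence

Without short exchanges, $H$ can expand distances. This alone does not rule out convergence, since dampening stabilizes many expansive maps. The next theorem shows that it does not help here. We allow the factor in (2.3) to vary with time.

**Theorem 2.** *Let $v$ be a nondecreasing valuation that does not have short exchanges. There is a network in which one activity has valuation $v$, every other activity depends on at most two resources, and the following hold.*

*(a) There is exactly one message-passing equilibrium.*

*(b) The equilibrium has a neighborhood $\mathcal N$ such that, for every sequence $\gamma_t\in(0,1)$, the initial messages in $\mathcal N$ from which (2.3) converges to the equilibrium form a set of Lebesgue measure zero.*

*(c) There is a finite set $\Gamma$ such that, if no $\gamma_t$ lies in $\Gamma$, then (b) holds without the restriction to $\mathcal N$.*

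Thus, among classes of nondecreasing valuations that contain the two-resource valuations, those with short exchanges form the unique largest class on which convergence is guaranteed.

The construction is a negative feedback loop with delay. An exchange of three resources makes the bid for each one respond to the charges for the other two. This doubles a disturbance common to all three. A shared resource then returns the disturbance to its source with its sign reversed.

### 3.4 Comparison with Prices

Describe a feasible allocation by its bundles $S_a$. Prices $q\in\mathbb R^{\mathcal R}_+$ *support* it if each $S_a$ is demanded at $q$ and every resource with a positive price is exhausted. Such an allocation is optimal, by weak duality. The prices have *margin* $\varepsilon$ if each $S_a$ remains demanded at all nonnegative prices within $\varepsilon$ of $q$ in the maximum norm.

**Theorem 3.** *Suppose that every valuation has short exchanges.*

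*(a) If a message-passing equilibrium supports the bundles $(S_a)$, then some prices support them.*

*(b) Suppose that prices support $(S_a)$ with margin $\varepsilon>0$, and run (2.3) with $\gamma\in(0,1]$. For all $t\ge 2W/(\gamma\varepsilon)+1$, each $S_a$ solves its activity manager's problem and is contained in every other solution.*

Part (b) is a counterpart, for nonlinear valuations, of the criterion of Park and Shin (2017). Part (a) and Theorem 2 together give a trade-off. Under unit consumption, messages can support an allocation that prices cannot only if some activity has a valuation that destabilizes another network.

## 4. Divisible Resources

We now return to messages that are functions of a continuous quantity. Let $\|V\|$ be the largest Lipschitz constant of a message in $V$. This is a norm, because messages vanish at zero. Write $f'(x;d)$ for a one-sided directional derivative.

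### 4.1 Concave Utility Functions

**Definition 2. (Two-Resource Exchange)** A concave Lipschitz function $f$ on a polytope has the *two-resource exchange property* if the following holds whenever $x_r>y_r$. There is a direction $d$, either $d=e_r$ or $d=e_r+\operatorname{sign}(x_s-y_s)e_s$ with $s\neq r$, such that $-d$ is feasible at $x$, $d$ is feasible at $y$, and

$$f'(x;-d)+f'(y;d)\ge0. \tag{4.1}$$

This is a signed version of the exchange axiom for M♮-concave functions (Murota and Shioura, 2004), and every Lipschitz M♮-concave utility satisfies it. Section 5 gives an example with complementary resources.

**Theorem 4.** *Suppose that every utility is concave, is $L$-Lipschitz in each coordinate, and has the two-resource exchange property. Let $\gamma\in(0,1)$, and let the initial messages be concave and $L$-Lipschitz. On any dependency graph, the iterates (2.3) satisfy*

$$\|V^t-HV^t\|\le\frac{2L}{\sqrt{\pi\gamma(1-\gamma)t}},$$

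*and they approach the set of equilibria uniformly. If the utilities are strictly concave, the solutions of the activity managers' problems converge to the optimum of (2.1).*

No differentiability is needed, and the dampening factor need not be tuned to the network.

### 4.2 Non-Concave Utility Functions

Messages were designed for non-convex problems, so one might hope that mild non-concavity could be tolerated. However, a non-concave activity sometimes jumps between two consumption levels. Such a jump can displace three small activities at once, which has the same effect as a long exchange.

Call an activity an *elastic user* if its utility is $\tilde u(\min_r x_{ar})$, with $\tilde u$ concave, nondecreasing, and Lipschitz. Elastic users of one or two resources satisfy the assumptions of Theorem 4 (see Section 5).

**Theorem 5.** *Let $u$ be any nondecreasing Lipschitz utility that is not concave. There is a network in which one activity has utility $u$, all others are elastic users of one or two resources, and the following holds. For every sequence $\gamma_t\in(0,1)$, there are initial messages for which $\|V^t-HV^t\|$ does not tend to zero. These initial messages are all concave, except for one sent by the activity with utility $u$.*

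The result for divisible resources is not a complete characterization. Concavity is necessary and concavity with two-resource exchange is sufficient. We do not claim that the exchange property is necessary.

## 5. Network Rate Control

In the model of Kelly (1997), resources are links and each user has a fixed route.

An elastic user of one link satisfies (4.1) by concavity. For a two-link route, suppose $x_1>y_1$.

- If $x_2>y_2$, take $d=e_1+e_2$ and use the concavity of $\tilde u$.
- If $x_2\le y_2$ and $x_1>x_2$, take $d=e_1$. The first term of (4.1) is zero and the second is nonnegative.
- Otherwise $y_1<x_1\le x_2\le y_2$. Take $d=e_1$ and use concavity again.

Hence Theorem 4 applies to every elastic network whose routes have at most two links.

For inelastic users with unit rates and integer capacities, Theorem 1 gives convergence under the same restriction on routes. This restriction is sharp.

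**Example 2. (Thirteen Users)** *Links $r_1,r_2,r_3$ have capacity $2$, and links $s_1,s_2,s_3,h$ have capacity $1$. One user has route $\{r_1,r_2,r_3\}$ and value $3$. For each $i$, users of value $2$ have routes $\{r_i,s_i\}$ and $\{s_i,h\}$, and two users with values $0.9$ and $1.1$ need only $r_i$.*

This is the network of Appendix B for a three-link user. For all but finitely many $\gamma\in(0,1)$, the algorithm fails to converge from almost every initial condition. For every $\gamma\in(0,1)$, it fails from almost every initial condition near the equilibrium. These statements make no claim about a particular starting point, such as $V=0$.

## Appendix A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Clearly (i) implies (ii).

Assume (ii). Take a positive $p\in\mathbb R^{K\setminus r}$ at which the first and second maxima in (3.1) have unique maximizers $T$ and $S$. This excludes only finitely many hyperplanes. The gradient of $B_r$ at $p$ is $\mathbf 1_S-\mathbf 1_T$.

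Monotonicity gives $B_r(p)\ge0$. If $B_r(p)>0$, then setting $p_r=B_r(p)$ gives positive prices with demand $\{S,T\cup r\}$, so $|S\triangle T|\le1$. If $B_r(p)=0$, then $S$ also attains the first maximum, so $S=T$.

The piecewise linear function $B_r$ is therefore $1$-Lipschitz on the nonnegative orthant. By monotonicity, replacing $p$ by its positive part changes both maxima by the same amount. Thus $B_r(p)=B_r(p^+)$, and (iii) follows.

Finally, suppose $D(\bar p)=\{S,T\}$, and set $\sigma=\mathbf 1_T-\mathbf 1_S$. For $r\in S\triangle T$ and $p$ near $\bar p$, the best bundles with and without $r$ are $S$ and $T$, in some order. Hence

$$B_r(p)-\bar p_r=-\sigma_r\sum_{s\ne r}\sigma_s(p_s-\bar p_s). \tag{A.1}$$

This function has Lipschitz constant $|S\triangle T|-1$, so (iii) implies (i). ∎

**Proof of Theorem 1.** Order statistics are nonexpansive in the maximum norm. By Lemma 1, so is $H$. It maps the cube of messages with entries in $[0,W]$ into itself, so Fact 1 gives the rate.

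Synchronous convergence follows from Ishikawa (1976). For bounded delays we give a direct argument, in the spirit of Tseng et al. (1990).

Consider the time shifts of the run, together with their update times and delays. Let $\Omega$ be the set of their limits as the shift tends to infinity. By compactness, $\Omega$ is nonempty. It is closed under shifts and limits, and its elements are valid runs indexed by all integers.

Choose $z\in\Omega$ with as many constant coordinates as possible, and suppose the set $N$ of its other coordinates is nonempty. Hold the constant coordinates fixed. By Brouwer's theorem, the map that $H$ induces on the coordinates in $N$ has a fixed point $w$. By nonexpansiveness,

$$R_t\triangleq\max_{i\in N,\ t-B<\tau\le t}|z_i^\tau-w_i|$$

is nonincreasing. Replace $z$ by a limit of its forward shifts. The constant coordinates are retained, and now $R_t=R$ for all $t$.

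Since $\gamma<1$, a coordinate at distance less than $R$ from $w_i$ stays at distance less than $R$. Some coordinate in $N$ is at distance $R$ at arbitrarily late times, and hence at all times. If $R>0$, a dampened update cannot move it between $w_i+R$ and $w_i-R$. This coordinate is therefore constant, which contradicts the choice of $z$.

So $z$ is constant. Every coordinate is updated, so its value is an equilibrium. In the original run, the largest distance to this equilibrium over the last $B$ steps is nonincreasing and tends to zero along a subsequence. Hence the run converges. ∎

## Appendix B. Proof of Theorem 2

**Step 1: The network.** By Lemma 1, there is a positive $\bar p$ with $D(\bar p)=\{S,T\}$ and $|S\triangle T|\ge3$. Let $a$ have valuation $v$. Choose $r_1,r_2,r_3\in S\triangle T$, and write $\bar p_i$ and $\sigma_i$ for the corresponding entries of $\bar p$ and $\mathbf 1_T-\mathbf 1_S$. Choose $\varepsilon>0$ such that $2\varepsilon<\min(1,\min_s\bar p_s)$ and (A.1) holds within $2\varepsilon$ of $\bar p$.

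A *local user* is an activity that depends on one resource. Give every other resource $s$ of $a$ capacity $1$ and a local user of value $\bar p_s$. Join $a$ to a new resource $h$ by three paths

$$a - r_i - c_i - s_i - d_i - h,\qquad i=1,2,3,$$

specified as follows.

- Resources $s_i$ and $h$ have capacity $1$.
- Resource $r_i$ has capacity $2$ and two local users, of values $\bar p_i\pm\varepsilon$.
- Activity $d_i$ has value $2$ for both of its resources together, and zero otherwise.
- If $\sigma_i=1$, activity $c_i$ has value $\bar p_i+1$ for both of its resources together, and zero otherwise.
- If $\sigma_i=-1$, activity $c_i$ has unit demand, with value $\bar p_i+1$ for $r_i$ and $2$ for $s_i$.

We may ignore the charges to local users and the bids of $a$ outside the paths, since they do not affect the remaining messages. Call the bids of local users, and the charges to $a$ outside the paths, *sources*. They evolve independently of the paths. Their nominal values are the values of the corresponding local users.

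A path message has nominal value $\bar p_i$ on the edges at $r_i$, and $1$ elsewhere. Number the $n=10$ messages on path $i$ by $j=0,\dots,9$, going from $h$ to $a$ and back. Let $y_{i,j}$ be the deviation of message $j$ from its nominal value, multiplied by entry $j$ of

$$(1,-1,-1,\sigma_i,\sigma_i,\sigma_i,\sigma_i,-1,-1,1).$$

Let $\mathcal N$ be the set where the sources deviate by less than $\varepsilon$ and $|y_{i,j}|<2\varepsilon$ for $j\neq5$. On $\mathcal N$, deviations passing through $d_i$, $s_i$, and $c_i$ are multiplied by $-1$, $1$, and $-\sigma_i$, respectively. Resource $r_i$ passes on the median of the incoming bid and its two local bids. It follows that $H$ maps the convex set $\mathcal N$ into itself, and so does every dampened update.

When the sources are nominal, (A.1) gives the following form for $H$ on $\mathcal N$:

$$(Hy)_{i,j}=\begin{cases}\max_{k\ne i}y_{k,n-1}, & j=0,\\ -\sum_{k\ne i}y_{k,n/2-1}, & j=n/2,\\ [y_{i,j-1}], & \text{at one position in each half},\\ y_{i,j-1}, & \text{otherwise}.\end{cases} \tag{B.1}$$

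Here $[\cdot]$ denotes clipping to $[-\varepsilon,\varepsilon]$, which occurs at $j=4$ and $j=6$. Deviations of the sources only move the clipping levels and add a term at $j=n/2$.

**Step 2: Uniqueness.** At an equilibrium the sources are nominal. Following each path from position $6$ shows that the equilibrium lies in $\mathcal N$, so it is a fixed point of (B.1).

At such a fixed point, put $o_i=y_{i,n-1}\in[-\varepsilon,\varepsilon]$. Then

$$y_{i,0}=\max_{k\ne i}o_k,\qquad o_i=\Big[-\sum_{k\ne i}y_{k,0}\Big].$$

Label the paths so that $o_1\ge o_2\ge o_3$. Then $o_1=[-2o_1]$, so $o_1=0$. Next $o_2=[-o_2]$, so $o_2=0$. Hence every $y_{i,0}$ is zero, and $y=0$. Conversely, $y=0$ is a fixed point, and it determines the ignored messages. This proves (a).

**Step 3: Instability.** Let $\mathcal O\subseteq\mathcal N$ be a neighborhood of the equilibrium in which no clipping occurs. Identify $w\in\mathbb R^n$ with the perturbation that adds $w_j$ to $y_{i,j}$ on all three paths. If $V$ and $V+w$ lie in $\mathcal O$, then

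$$H(V+w)=HV+Aw,$$

where $A$ is a cyclic shift with one weight equal to $-2$. Its characteristic polynomial is $\lambda^n+2$.

The eigenvalue $\lambda=2^{1/n}e^{\mathrm i\pi/n}$ has real part greater than $1$ for both $n=10$ and $n=8$. The real parts are approximately $1.019$ and $1.007$. Let $P$ be the real invariant plane of this eigenvalue. In a suitable norm on $P$, the map $(1-\gamma_t)I+\gamma_tA$ multiplies lengths by $|1+\gamma_t(\lambda-1)|\ge1$.

Let $Z_\tau$ be the set of states at time $\tau$ whose subsequent trajectory stays in $\mathcal O$ and converges to the equilibrium. Two points of $Z_\tau$ cannot differ by a nonzero element of $P$, because their difference would never shrink. The Borel set $Z_\tau$ therefore has measure zero, by Fubini's theorem.

**Step 4: Initial conditions.** Every trajectory that converges to the equilibrium lies in $Z_\tau$ at time $\tau$, for some $\tau$. It remains to show that the updates pull null sets back to null sets. They are piecewise affine, so it suffices that $(1-\gamma_t)I+\gamma_tJ$ be invertible for the Jacobian $J$ of each full-dimensional piece of $H$. There are finitely many pieces, so this fails for only finitely many values of $\gamma_t$. This proves (c).

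For (b), we show that no piece within $\mathcal N$ has a real eigenvalue $\lambda\ne0$. An eigenvector for such an eigenvalue vanishes on the sources. Let $\xi_i$ be its entry at position $0$ of path $i$. Suppose that, on this piece, paths $1$ and $2$ deliver the largest and second largest bids to $h$. Then $\xi_2=\xi_3$.

Each clipping has derivative $0$ or $1$. Following the loop once therefore gives

$$\lambda^n\xi_2=-\alpha\xi_2,\qquad \lambda^n\xi_1=-\beta\xi_1-\beta'\xi_3,$$

with $\alpha,\beta,\beta'\ge0$. Since $n$ is even, $\lambda^n>0$. Hence $\xi=0$, and the whole eigenvector vanishes. This contradiction, together with the invariance of $\mathcal N$, proves (b). ∎

## Appendix C. Proof of Theorem 3

**(a)** If $r$ is exhausted, let $h_r$ be the smallest bid of an activity that receives it. Let $\ell_r$ be the largest other bid, or zero if there is none. The allocation solves the resource manager's problem, so $\ell_r\le h_r$. Recipients are charged $\ell_r$, and the other activities are charged $h_r$. If $r$ is not exhausted, fewer than $b_r$ bids are positive and all its charges are zero. In that case set $\ell_r=h_r=0$.

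Define $q_r=(\ell_r+h_r)/2$ and $\delta_r=(h_r-\ell_r)/2$. In every case $|m_{ar}-p_{ar}|\ge2\delta_r$.

By (3.1), $m_{ar}-p_{ar}$ is the difference between the best surplus with $r$ and the best surplus without it. At the equilibrium charges, a bundle $T$ is therefore worse than $S_a$ by at least $2\max_{r\in S_a\triangle T}\delta_r$. Replacing the charges by $q$ reduces this gap by $\sum_{r\in S_a\triangle T}\delta_r$. So no bundle with $|S_a\triangle T|\le2$ improves on $S_a$ at $q$.

Consider the convex hull of the points $(\mathbf 1_S,v_a(S))$, extended downward in the last coordinate. Each of these points is a vertex. Each bounded edge joins two bundles that form a demand set, so they differ in at most two resources. A vertex maximizes a linear function if no incident edge improves it. Hence $S_a$ is demanded at $q$.

**(b)** Let $q$ be the supporting prices. Put $\sigma_{ar}=1$ if $r\in S_a$, and $\sigma_{ar}=-1$ otherwise. Define

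$$\mu=\max_{a,r}\sigma_{ar}(q_r-m_{ar}),\qquad \nu=\max_{a,r}\sigma_{ar}(p_{ar}-q_r).$$

Let $\mu'$ and $\nu'$ be their values after applying $H$.

If $r\in S_a$, at most $b_r-1$ other activities receive $r$, so the new charge is at most $q_r+\mu^+$. If $r\notin S_a$, then either $q_r=0$ or there are $b_r$ recipients bidding at least $q_r-\mu$. Thus $\nu'\le\mu^+$.

Lowering prices inside a demanded bundle and raising them outside keeps it demanded. So $S_a$ is demanded at every nonnegative $\tilde p$ satisfying $\sigma_{as}(\tilde p_s-q_s)\le\varepsilon$ for all $s$. Some such $\tilde p$ lies within $(\nu-\varepsilon)^+$ of the current charges. Since $B_r$ does not depend on coordinate $r$, we may set $\tilde p_r=q_r$ to obtain $\sigma_{ar}(B_r(\tilde p)-q_r)\ge0$. Lemma 1 now gives $\mu'\le(\nu-\varepsilon)^+$.

The quantity $M=\max(\mu+\varepsilon/2,\nu)$ is convex in the messages, so

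$$M^{t+1}\le(1-\gamma)M^t+\gamma\max(M^t-\varepsilon/2,\ \varepsilon/2).$$

A positive price is at most a recipient's marginal value, so $M^0\le W+\varepsilon/2$. While $M^t\ge\varepsilon$, it decreases by at least $\gamma\varepsilon/2$ per step. Once $M^t\le\varepsilon$, all later values are below $\varepsilon$.

Hence $\nu<\varepsilon$ for $t\ge2W/(\gamma\varepsilon)+1$. Then $S_a$ is demanded, and it remains so if the charge for any of its elements rises slightly. Every demanded bundle therefore contains $S_a$. ∎

## Appendix D. Proof of Theorem 4

Adding a separable concave Lipschitz function preserves Definition 2, since each coordinate contributes a nonnegative term to (4.1). The zero function on $\{z\ge0:\sum_s z_s\le b\}$ also satisfies Definition 2. Indeed, take $d=e_r$ if $\sum_s y_s<b$, and otherwise take $d=e_r-e_s$ for some $s$ with $x_s<y_s$. Thus, for concave messages, every update in (2.2) has the form

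$$\phi(z)=\max\{f(x):x_r=z\},$$

where $f$ has the two-resource exchange property.

**Step 1: Nonexpansiveness.** Let $\mathcal K$ be the set of concave $L$-Lipschitz message sets. Partial maximization preserves concavity, and the activity update is $L$-Lipschitz because the utility is. The resource update is nonincreasing. It is also $L$-Lipschitz, because increasing $z$ by $\delta$ requires taking a total of at most $\delta$ from the other activities. Hence $H\mathcal K\subseteq\mathcal K$.

Take $V,\tilde V\in\mathcal K$ with $\|V-\tilde V\|\le\eta$. Let $f,\tilde f$ and $\phi,\tilde\phi$ be the corresponding objectives and values of one update. For $z>z'$, let $x$ attain $\phi(z)$ and let $y$ attain $\tilde\phi(z')$. Choose $d$ from (4.1) for $f$.

The difference $\tilde f-f$ is a sum of $\eta$-Lipschitz functions of the coordinates other than $r$, and $d$ moves at most one of those coordinates. Therefore

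$$\tilde\phi'(z'+)\ \ge\ \tilde f'(y;d)\ \ge\ f'(y;d)-\eta\ \ge\ -f'(x;-d)-\eta\ \ge\ \phi'(z-)-\eta.$$

Let $z'\uparrow z$, and then exchange $V$ and $\tilde V$. This gives $\|HV-H\tilde V\|\le\eta$.

The set $\mathcal K$ has diameter at most $2L$, so Fact 1 gives the rate. In the uniform norm, $\mathcal K$ is compact and $H$ is continuous. Hence every limit point is an equilibrium, and the iterates approach the set of equilibria.

**Step 2: Optimality.** Suppose the utilities are strictly concave, and let $V\in\mathcal K$ be an equilibrium. Let $x$ consist of the unique solutions of the activity managers' problems.

Fix an edge $e=(a,r)$ and maximize the objective of either adjacent manager over the other coordinates. By (2.2), the result is $V_{a\to r}+V_{r\to a}$, up to a constant. This function has the unique maximizer $x_e$. Hence $x$ also solves the resource managers' problems, and is feasible. Let $\beta_e(\cdot)\le0$ be the directional derivative of this function at $x_e$.

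We claim that each manager's objective $f$ satisfies

$$f(y)-f(x)\le\tfrac12\sum_e\beta_e(y_e-x_e), \tag{D.1}$$

where the sum runs over that manager's edges. If not, then for some $\eta>0$ the function

$$\Psi(y)=f(y)-f(x)-\tfrac12\sum_e\beta_e(y_e-x_e)-\eta\|y-x\|_1$$

has a maximizer $y\ne x$. Definition 2 gives a direction $d$ with $f'(x;d)+f'(y;-d)\ge0$. It has one or two nonzero entries, each equal to the sign of the corresponding entry of $y-x$.

We have $f'(x;d)\le\beta_e(d_e)\le0$ for each $e$ in the support of $d$. Hence $f'(x;d)\le\frac12\sum_e\beta_e(d_e)$. It follows that $\Psi'(y;-d)\ge\eta$, a contradiction. This proves (D.1).

Take directional derivatives in (D.1) toward any feasible $y$, and sum over all managers. Each edge has two managers, so

$$U'(x;y-x)+\sum_e\beta_e(y_e-x_e)\le\sum_e\beta_e(y_e-x_e).$$

Thus $x$ is the unique optimum of (2.1).

Every subsequence of $(V^t)$ has a further subsequence that converges uniformly to an equilibrium in $\mathcal K$. Along it, the activity managers' solutions converge to this optimum. So the whole sequence of solutions does. ∎

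## Appendix E. Proof of Theorem 5

**Step 1: A jump in demand.** For small $c>0$, the function $G(z)=u(z)-c\|z\|_2^2$ is not concave. Its concave envelope exceeds it at some interior point. Let $q$ be a supergradient of the envelope there. That point is a convex combination of maximizers of $G(z)-q\cdot z$, but is not itself a maximizer. So there are two distinct maximizers. Choose a resource $r$ at which they take values $\underline z<\overline z$.

Let $a$ have utility $u$. Give every other resource $s$ of $a$ a local user whose utility is the running maximum of the concave function

$$z\mapsto-c(b_s-z)^2-q_s(b_s-z).$$

Since $u$ is nondecreasing, the resulting message from $a$ to $r$ is, up to a constant,

$$f(z_r)=\max_{(z_s)_{s\ne r}}\Big[u(z)-\sum_{s\ne r}(cz_s^2+q_sz_s)\Big].$$

Both $\underline z$ and $\overline z$ maximize $f(z)-cz^2-q_rz$. Rescale quantities so that $\overline z-\underline z=3$, and adjust $c$ accordingly. If $\bar p$ is the slope of the chord of $f$ between these points, then

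$$f(\overline z-\zeta)\le f(\overline z)-\bar p\,\zeta-c\,\zeta(3-\zeta),\qquad 0\le\zeta\le3, \tag{E.1}$$

with equality at both ends. Since $f$ is nondecreasing, $\bar p>0$.

Give $r$ a local user with utility $M\min(z,b_r-\overline z)$, where $M$ is a Lipschitz constant of $f$. If other activities take $\zeta\le3$ units of $r$, the best joint value of $a$ and this user is $f(\overline z-\zeta)$ plus a constant.

**Step 2: The network.** Choose $\varepsilon>0$ with $4\varepsilon<\min(1,\bar p,c)$. Add three paths

$$r-c_i-s_i-d_i-h,\qquad i=1,2,3,$$

where $s_i$ has capacity $2$ and $h$ has capacity $1$. Each new activity has utility $\theta\min(1,\min_s z_s)$. We take $\theta=\bar p+1$ for $c_i$, $\theta=2$ for $d_i$, and $\theta=1\pm\varepsilon$ for two local users at each $s_i$.

Initialize the messages of all local users to their utilities. Initialize the messages $V_{s\to a}$ for $s\ne r$, and the message $V_{a\to r}$, to the values from Step 1. All of these are normalized at zero, and they never change. The other messages off the paths do not affect the paths, and may start at zero.

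**Step 3: Reduction to scalars.** Call the path messages *admissible* if they have the following form, with $m,p\ge0$.

- An activity's message is at most $mz$ on $[0,1]$, and equals $m$ for $z\ge1$.
- A resource's message is nonincreasing, is at most $-pz$ on $[0,1]$, and equals $-p$ at $z=1$.

Admissibility is preserved by convex combinations. We check that it is preserved by $H$ in the region used below.

An activity with coefficient $\theta$ that faces the charge $p$ sends an admissible message with $m=(\theta-p)^+$. At $s_i$ or $h$, replace the incoming messages by their linear upper bounds. For $z\in\{0,1\}$, the resulting linear program has a solution with entries $0$ and $1$, where the bounds are exact. Its value is linear in $z\in[0,1]$. So the outgoing message is admissible, and its charge is the order statistic of Section 3.

At $r$, suppose $c_2$ and $c_3$ bid $\bar p+\eta_2$ and $\bar p+\eta_3$, with $|\eta_k|\le2\varepsilon$. For $z\in[0,1]^3$ and $\zeta=z_1+z_2+z_3$, we have

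$$|z_k-z_1|\le\min(\zeta,3-\zeta)\le\zeta(3-\zeta).$$

By (E.1) and $4\varepsilon<c$,

$$f(\overline z-\zeta)+\sum_{k=2,3}(\bar p+\eta_k)z_k\le f(\overline z)-(\bar p-\eta_2-\eta_3)z_1,$$

with equality at $(0,0,0)$ and $(1,1,1)$. Hence the message to $c_1$ is admissible, with charge $\bar p-\eta_2-\eta_3$. The other paths are symmetric.

**Step 4: Divergence.** Number the $n=8$ messages on each path from $h$ to $r$ and back. Measure bids and charges from $\bar p$ on the edges at $r$, and from $1$ elsewhere. Multiply these deviations by $(1,-1,-1,1,1,-1,-1,1)$ to obtain $y_{i,j}$.

Consider the region where $|y_{i,j}|<4\varepsilon$ for $j=4,5$, and $|y_{i,j}|<2\varepsilon$ otherwise. By Step 3, this region is invariant and $H$ acts on it by (B.1), with clipping at $j=2$ and $j=6$.

The analysis of (B.1) in Steps 2–4 of Appendix B applies with $n=8$ and constant sources. Thus zero is the only fixed point, and almost every initial $y$ in the region fails to converge to it. Realize such a $y$ by the concave messages $m\min(z,1)$ and $-pz$.

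If $\|V^t-HV^t\|$ tended to zero, so would $y^t-Hy^t$. The bounded sequence $y^t$ would then converge to the only fixed point of (B.1), a contradiction. ∎
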